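# Robustness Has a Nearly Additive Price in Learning-Augmented Online Sorting and TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online TSP, $n$ points of a metric space arrive one at a time and must be assigned permanently to the $n$ cells of an array. The cost is the length of the resulting path. Online sorting is the case of the real line. Bercea *et al.* [ESA 2026] studied both problems when the points come with predicted cells that form a permutation. For $\sqrt n\le r\le n$ and $\alpha=n/r$, they achieved cost $O(\min\{\alpha\hat c,\ r\,c_{\rm opt}\})$, where $\hat c$ is the predicted cost and the optimal cost $c_{\rm opt}$ is known in advance. Olson [2026] obtained the same bound without this knowledge.

We show that the polynomial factor $\alpha$ need not multiply $\hat c$. When $c_{\rm opt}$ is known, we give a deterministic algorithm for every metric space with cost
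$$O\big(\min\{\hat c\log(2\alpha)+\alpha\,c_{\rm opt},\ r\,c_{\rm opt}\}\big).$$
When $c_{\rm opt}$ is unknown, the term $\alpha\,c_{\rm opt}$ becomes $\alpha\min\{\hat c,\ c_{\rm opt}\log(2r^2/n)\}$. These bounds are never asymptotically worse than the earlier ones, and improve them by a factor as large as $n^{1/3}/\log n$. Among algorithms that are $O(\alpha)$-consistent and $O(r)$-robust, both bounds are optimal except possibly for the factor $\log(2\alpha)$, even on the line and with randomization. In particular, not knowing $c_{\rm opt}$ can cost a factor $\Theta(\log n)$ when the predictions are imperfect.

**Keywords and phrases** Online sorting, online TSP, algorithms with predictions, prediction error

## 1 Introduction

An instance of *online TSP* is a sequence $x_1,\dots,x_n$ of points in a metric space with distance $d$. Each point must be written into an empty cell of an array $A[1\dots n]$ before the next point is revealed, and it stays there. The cost is $\sum_{i<n}d(A[i],A[i+1])$, and $c_{\rm opt}$ is the least cost of any arrangement of the same points. On the real line this is *online sorting*. For both problems the best competitive ratio is $\Theta(\sqrt n)$, with or without randomization [1, 3, 6].

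Bercea, Brodal, Iacono, Kozma, and Panigrahi [5] added predictions to this model, and we use their setting throughout. Each $x_t$ comes with a predicted cell $\hat i_t$, and $\hat i_1,\dots,\hat i_n$ is a permutation of $[n]$. Let $\hat c$ be the cost of the predicted array. An algorithm is *$\alpha$-consistent* if its expected cost is always at most $\alpha\hat c$, and *$r$-robust* if its expected cost is always at most $r\,c_{\rm opt}$. Bercea *et al.* proved that robustness $r$ forces consistency $\Omega(n/r)$. For $r\ge\sqrt n$ they gave a matching algorithm that needs to know $c_{\rm opt}$. Olson [9] then removed this requirement.

These results settle the problem when the prediction is optimal. To measure how far it is from optimal, let $\eta=\hat c/c_{\rm opt}$. Both algorithms guarantee the ratio $O(\min\{\eta n/r,\ r\})$, whereas the lower bound $\Omega(n/r)$ is proved at $\eta=1$. Even a few mistakes matter here. If $k$ elements of an optimal order are misplaced, then $\eta$ is at most $2k+1$ and can be $\Omega(k)$, so the guarantee deteriorates by a factor of order $k$. We ask whether the loss due to prediction errors and the loss due to robustness really have to multiply.

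### 1.1 Our Results

We show that, up to logarithmic factors, the two losses add. Throughout, $n\ge2$, $\sqrt n\le r\le n$, logarithms are binary, and
$$\alpha=n/r,\qquad \lambda=\log(2\alpha),\qquad \Lambda=\log(2r^2/n).$$
Note that $1\le\alpha\le r$ and $\lambda,\Lambda\ge1$. We begin with the limits on any algorithm that attains the tradeoff of [5].

▶ **Theorem 1.** *Fix $C\ge1$. Consider a randomized algorithm for online sorting with predictions that is $C\alpha$-consistent and $Cr$-robust on inputs of length $n$. For $\eta\ge1$, let $R(\eta)$ be the supremum of its expected cost divided by $c_{\rm opt}$, over inputs with $c_{\rm opt}>0$ and $\hat c\le\eta\,c_{\rm opt}$.*

*(a) We have $R(\eta)=\Omega(\min\{\eta+\alpha,\ r\})$, even if all inputs are promised to have minimum $0$ and maximum $1$.*

*(b) If the algorithm must handle arbitrary reals without knowing $c_{\rm opt}$, then $R(\eta)=\Omega(\min\{\eta+\alpha\min\{\eta,\Lambda\},\ r\})$.*

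*The hidden constants depend only on $C$.*

Our main results match these bounds, apart from a factor $\lambda$ on the term $\eta$. They hold in every metric space, and hence for online sorting.

▶ **Theorem 2.** *If $c_{\rm opt}$ is known in advance, there is a deterministic algorithm for online TSP with predictions whose cost is*
$$O\big(\min\{\lambda\hat c+\alpha\,c_{\rm opt},\ \ r\,c_{\rm opt}\}\big).$$

▶ **Theorem 3.** *There is a deterministic algorithm for online TSP with predictions that knows only $n$ and $r$ in advance and whose cost is*
$$O\big(\min\{\lambda\hat c+\alpha\min\{\hat c,\ \Lambda c_{\rm opt}\},\ \ r\,c_{\rm opt}\}\big).$$

Since $\lambda\le2\alpha$, both algorithms are $O(n/r)$-consistent and $O(r)$-robust. Thus they recover the tradeoff of [5, 9]. For imperfect predictions the gain can be polynomial. With $r=n^{2/3}$ and $\eta=n^{1/3}$, the earlier ratio is $O(n^{2/3})$ and ours is $O(n^{1/3}\log n)$.

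Theorem 2 is tight up to constants for $\eta\le\alpha/\lambda$, and Theorem 3 for $\eta\le\alpha\Lambda/\lambda$. Both are tight for $\eta\ge r$. In the remaining range we leave a gap of $O(\lambda)$.

The theorems also refine the answer to a question of [5], namely whether knowing $c_{\rm opt}$ helps. By [9], it does not help asymptotically at $\eta=1$. However, for $r=n^{3/4}$ and $\eta=\log n$, the best ratio is $\Theta(n^{1/4})$ with this knowledge and $\Theta(n^{1/4}\log n)$ without it.

**Our Techniques.** An $r$-robust algorithm can afford only $O(r)$ gaps, that is, maximal runs of empty cells. The algorithms of [5, 9] limit the gaps by keeping each element in its predicted block and disregarding the predicted order inside the block. This is where $\hat c$ gets multiplied by $\alpha$.

We instead let distant parts of the predicted array share their gaps. View the prediction as a process that repeatedly halves intervals of cells. Before halving an interval, we look for an unused half of the right size that was created for a nearby point. If one exists, we use it and redirect its future owner to the interval that we left intact. A potential function shows that this exchange costs at most twice the distance between the two points. The result is a solution with $O(r)$ gaps at all times, whatever the predictions are.

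A second step makes this solution robust. Whenever it becomes too expensive, we suspend it and fill our empty intervals in order of increasing size, using the algorithm of Bertram [6] inside each. This order has two useful consequences. We keep enough large intervals to resume the suspended solution once the optimum has grown. Also, the unfinished copies of Bertram's algorithm have distinct sizes, so their costs form a geometric series.

### 1.2 Related Work

Online sorting is due to Aamand *et al.* [1], and its metric version to Abrahamsen *et al.* [3]. Consistency and robustness were introduced in [8, 10]. The closest results to ours are [5, 9]. From Olson [9] we take the block size $\Theta(\alpha^2)$ and the idea of running a prediction-free algorithm on parts of the array. Theorem 1(a) uses the instances of [5], with the added observation that their predicted cost is small.

With $(1+\varepsilon)n$ cells and no predictions, Azar, Panigrahi, and Vardi [4] and Aamand *et al.* [2] obtain ratio $O(\log^3n/\varepsilon)$ for online TSP. The ball-cover trees of [4] label dyadic intervals with points and bound the number of half-used intervals by a packing argument. We use both ideas. Since we have no extra cells, every unused half must eventually be filled, and our exchanges are what make this affordable. The lower bound of [4] accumulates holes over phases of growing scale, and our proof of Theorem 1(b) combines that pattern with the rounds of [5]. Splitting a smallest available dyadic interval is familiar from buddy memory allocation [7].

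**Organization.** Section 2 proves Theorem 1. Section 3 constructs the solution with few gaps. Section 4 makes it robust and proves Theorems 2 and 3. Section 5 lists open questions.

## 2 Lower Bounds for Online Sorting with Predictions

As in [5], a *transition* is a pair of adjacent cells of which exactly one is occupied. We say that it is *at* the element in the occupied cell. A *round* presents $g\ge4$ equally spaced values spanning an interval of length $L$. Their spacing is $\delta=L/(g-1)$.

▶ **Lemma 4.** *Suppose some elements preceding a round are designated as old, and each old element is at distance at least $\delta$ from all elements of the round. Let $T$ and $T'$ count the transitions at elements that are not old, just before and just after the round. If $\mathbb E T\le g/4$ and $\mathbb E T'\le g/4$, then the distances from the elements of the round to their right neighbors in the final array have expected sum at least $L/4$.*

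**Proof.** Consider the $g$ elements just after the round. At most one is in the last cell, and at most $T'$ have an empty cell on their right. At most $T$ have on their right an element that precedes the round and is not old, since each such pair of cells was a transition before the round. Every other element has on its right an old element or another element of the round, at distance at least $\delta$. The expected sum is therefore at least $\delta(g-1-g/2)\ge\delta g/4\ge L/4$. ◀

Different rounds are charged for different adjacent pairs, so these bounds can be added.

**Known Range.** We first show that for every integer $g$ with $4\le g\le n$,
$$R(1)\ge \frac{n}{8g}\qquad\text{or}\qquad R(2g)\ge \frac g8. \tag{1}$$
Present $q=\lfloor n/g\rfloor\ge n/(2g)$ rounds of $g$ values spanning $[0,1]$, followed by $n-qg$ ones. In round $s$, the value $j/(g-1)$ is predicted into cell $jq+s$. The final ones are predicted into the remaining cells. This prediction is optimal. If the expected number of transitions is below $g/4$ after every round, then Lemma 4, with no old elements, gives $R(1)\ge q/4\ge n/(8g)$.

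Otherwise, choose a round after which the expected number is at least $g/4$. Replace all later elements by a value $z\in\{0,1\}$, keeping the predictions. A transition at $y$ then costs $|y-z|$, and the two choices of $z$ give costs that sum to $1$. Hence one choice has expected cost at least $g/8$. Its predicted array consists of at most $2g$ constant runs, so $\hat c\le2g$, while $c_{\rm opt}=1$. This proves (1).

We apply (1) twice. First take $g=\lfloor8Cr\rfloor+1\le9Cr$. If $g\le n$, robustness excludes the second alternative, so $R(1)\ge\alpha/(72C)$. If $g>n$, then $\alpha<9C$ and the same bound follows from $R(1)\ge1$.

Next take $g=\lfloor\min\{\eta/2,\ r/(9C)\}\rfloor$. If $g\ge4$, consistency excludes the first alternative, so $R(\eta)\ge g/8$. If $g<4$, then $\min\{\eta,r\}=O(C)$. In either case $R(\eta)=\Omega(\min\{\eta,r\})$. Since $R$ is non-decreasing, Theorem 1(a) follows.

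**Unknown Range.** Given part (a), it suffices to prove $R(\eta)=\Omega(\alpha\min\{\eta,\Lambda\})$. Set
$$q=\Big\lfloor\frac{\alpha}{65C}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac\eta3,\ \frac12\log\frac n{\alpha^2}\Big\}\Big\rfloor,$$
and recall that $\Lambda=1+\log(n/\alpha^2)$. If $k=0$, then $\min\{\eta,\Lambda\}<3$. If $q=0$, then $\alpha=O(C)$. Since $\Lambda=O(r)$, part (a) covers both cases. So let $k,q\ge1$. It is enough to show $R(\eta)\ge kq/8$, and we assume the opposite.

The input consists of *phases* $e=1,2,\dots$ with scales $L_e=(4n)^e$. A phase has up to $k$ *stages*. Let $g_j=2^{j+1}kq$. Stage $j\in[k]$ reserves the leftmost $g_jq$ unreserved cells of the predicted array. It consists of $q$ rounds of $g_j$ values spanning $[L_e,2L_e]$, and its predictions list these elements in increasing order in the reserved cells.

After each round of stage $j$, consider the expected number of transitions at elements of the current phase. If it is at least $g_j/4$, the phase is *interrupted*: the rest of this stage is postponed and the later stages are omitted. We start another phase if the current one was interrupted and at most $n/2$ cells have been reserved in total. Otherwise we stop.

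A phase always fits, because it reserves fewer than
$$2g_kq=2^{k+2}kq^2\le2\cdot4^kq^2\le n/2$$
cells. All decisions depend only on expectations, so the construction defines a fixed sequence.

▷ **Claim 5.** The prefix ending with phase $e$ can be extended to an input on which the expected cost is less than $kqL_e/4$.

**Proof.** Present all postponed elements with their planned predictions. Then present one copy of $2L_e$ for each unreserved cell. We have $L_e\le c_{\rm opt}\le2L_e$. In the predicted array, the cells of earlier phases contribute at most $n\cdot2L_{e-1}=L_e/2$. Each stage of phase $e$ contributes $L_e$ internally and at most $L_e$ at its left boundary. The last copies of $2L_e$ contribute nothing. Thus $\hat c\le3kL_e\le\eta\,c_{\rm opt}$, and the expected cost is at most $2L_eR(\eta)<kqL_e/4$. ◁

The algorithm does not know $c_{\rm opt}$, so its behavior on a prefix is the same for all extensions. During phase $e$, designate the elements of earlier phases as old. They are at distance at least $L_e/2$ from the current elements. If the phase were not interrupted, Lemma 4 would apply to all its $kq$ rounds, contradicting Claim 5. So every phase is interrupted.

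Suppose phase $e$ is interrupted in stage $j$. A transition that exists at the start of the phase and disappears during it becomes an adjacent pair of cost at least $L_e/2$. By Claim 5, the expected number of these is less than $kq/2\le g_j/8$. The phase therefore increases the expected total number of transitions by at least $g_j/4-g_j/8=g_j/8$. It reserves fewer than $2g_jq$ cells.

When the construction stops, more than $n/2$ cells are reserved. The expected number of transitions then exceeds $n/(32q)>2Cr$. Let $e$ be the last phase, and complete the input with copies of $4L_e$, predicted into the cells not yet predicted. Each transition costs at least $2L_e$, and $c_{\rm opt}\le4L_e$. This contradicts $Cr$-robustness and proves Theorem 1(b). ◀

## 3 Following the Predictions with Few Gaps

For a finite multiset $Y$ of points, let $\mathrm{OPT}(Y)$ be the length of a shortest path through $Y$. This quantity is at least the diameter of $Y$ and does not increase when points are removed. Our algorithms use the following result as a black box.

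▶ **Theorem 6** (Bertram [6])**.** *There is a deterministic online algorithm that, knowing only $m$, places any sequence $Y$ of $m$ points of a metric space into $m$ cells at cost $O(\sqrt m)\cdot\mathrm{OPT}(Y)$.*

**Blocks.** Let $b=2^h$ be the largest power of two not exceeding $\alpha^2$, and let $N=\lfloor n/b\rfloor\ge1$. Writing $H_N$ for the harmonic number, we have
$$h\le2\lambda,\qquad \sqrt b\le\alpha,\qquad N\sqrt b\le\sqrt2\,r,\qquad H_N\le2\Lambda. \tag{2}$$
Divide the first $Nb$ cells into $N$ *blocks* of $b$ consecutive cells. The points predicted into the other $n-Nb<b$ cells are placed there using Theorem 6. This costs $O(\alpha\,c_{\rm opt})$, including the boundary with the last block, which is within the bounds of Theorems 2 and 3.

From now on, $x_1,x_2,\dots$ are the remaining $Nb$ points. Let $\hat c_t$ be the length of the path through $x_1,\dots,x_t$ in predicted order. By the triangle inequality, $\hat c_t\le\hat c$.

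**Scales.** The *scale* of a stream $y_1,y_2,\dots$ at time $t$ is the least number in $\{0\}\cup\{2^j:j\in\mathbb Z\}$ that is at least $2\max_{s\le t}\mathrm{MST}(y_1,\dots,y_s)$. Here MST is the weight of a minimum spanning tree. The scale is non-decreasing. Since $\mathrm{MST}\le\mathrm{OPT}\le2\,\mathrm{MST}$, it lies between $\mathrm{OPT}(y_1,\dots,y_t)$ and four times that value.

An *epoch* is a maximal period of constant scale. The scales of all epochs so far sum to at most twice the current scale. We write $G_t$ for the scale of $x_1,\dots,x_t$, and $G_t^B$ for the scale of the subsequence predicted into block $B$. Then
$$G_t\le4c_{\rm opt},\qquad \sum_BG_t^B\le4\hat c_t. \tag{3}$$

**Schedules.** Repeatedly halving the blocks gives a family of *dyadic intervals*. A *slot* is a dyadic interval of unused cells together with a *location*, which is one of the points seen so far. A *schedule* is an online procedure that maintains disjoint slots, initially none. Its step $t$ has three parts.

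1. If $x_t$ is the first point predicted into its block, the block is *opened*: it becomes a slot located at $x_t$.
2. The schedule may repeatedly *split* a slot into its two halves, which inherit its location, or *move* a slot to a new location.
3. The schedule assigns $x_t$ to a slot of size one located at $x_t$. That slot disappears, and its cell is now used.

A move changes only the location of a slot, and not its cells. The *movement* of a schedule is the total distance of all its moves. Its *weight* is the maximum of $\sum_I\sqrt{|I|}$ at the end of a step, where $I$ ranges over the current slots. In particular, the weight bounds the number of slots. Section 4 relates movement to cost. The goal of this section is the following.

▶ **Lemma 7.** *There is a schedule of weight $O(r)$ and movement $O(\lambda\hat c+\alpha\min\{\hat c,\Lambda c_{\rm opt}\})$. If $c_{\rm opt}$ is known, there is a schedule of weight $O(r)$ and movement $O(\lambda\hat c+\alpha\,c_{\rm opt})$.*

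**Buffers.** We need a subroutine that decides when to reuse an unused half. A *buffer* receives a sequence of points, called *requests*. It must either *store* an arriving request or *pair* it with a request that it currently holds. Pairing costs the distance between the two requests and removes both. A held request may also be withdrawn from outside at any time, at no cost.

▶ **Lemma 8.** *Let $\kappa,m,K$ be positive integers. Each of the following settings admits a deterministic buffer with the stated guarantees on every run in which at most $Km$ requests are ever stored.*

*(a) An upper bound $G$ on $\mathrm{OPT}$ of all requests is known. The buffer holds at most $K\kappa$ requests at a time and has cost at most $(m/\kappa)G$.*

*(b) Each request comes with an upper bound on $\mathrm{OPT}$ of the requests so far, including itself. These bounds are non-decreasing, and each is zero or a power of two. The buffer holds at most $3K\kappa$ requests at a time and has cost $O(\kappa+(m/\kappa)H_K)\cdot G^*$, where $G^*$ is the last bound.*

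**Proof.** We use a packing fact. If $\mathrm{OPT}(Y)\le G$ and all pairwise distances in $Y$ exceed $G/p$, for a positive integer $p$, then $|Y|\le p$. Indeed, a path through $p+1$ such points would be longer than $G$.

For (a), pair a request with any held request within distance $G/(K\kappa)$, and store it if there is none. The packing fact bounds the number held. There are at most $Km$ pairings, which gives the cost bound.

For (b), divide the requests into epochs of equal bound $G$. Call the first $2\kappa$ requests of an epoch *early* and the others *late*. The rules are as follows.

- An early request is paired with an arbitrary held request. It is stored only if the buffer is empty.
- The $s$-th late request to be stored in the epoch receives the radius $G/(\kappa\lceil s/m\rceil)$.
- A late request is paired with a held late request of the same epoch if it lies within that request's radius. If there is no such request, it is stored.

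In one epoch, the early requests cost at most $2\kappa G$. The late requests cost at most the sum of the radii, which is at most $(m/\kappa)H_KG$. Summing over the epochs gives the cost bound.

We show by induction that the buffer holds at most $2\kappa+\kappa S/m$ requests, where $S$ is the number stored so far. Suppose this holds at the start of an epoch, with $S=S_0$. An early request changes the number held from $z$ to at most $\max\{z-1,1\}$. So the bound persists during the early requests, and after all $2\kappa$ of them at most $1+\kappa S_0/m$ requests are held.

Now suppose that $s\ge1$ late requests have been stored in the epoch. Those still held have pairwise distances greater than $G/(\kappa\lceil s/m\rceil)$. By the packing fact, there are at most $\kappa\lceil s/m\rceil\le\kappa+\kappa s/m$ of them. This completes the induction. Finally, $2\kappa+\kappa S/m\le3K\kappa$. ◀

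**The Schedule.** We regard the dyadic intervals of the *predicted* array as the *nodes* of $N$ complete binary trees. A node of level $i$ has $2^i$ cells. A node $v$ is *touched* once some point has been predicted into it, and its *anchor* $a(v)$ is the first such point.

For each level $1\le i\le h$, set
$$m_i=b/2^i,\qquad \kappa_i=\big\lceil\sqrt b\,2^{-3i/4}\big\rceil .$$
Each block has $m_i$ nodes of level $i$. Summing geometric series gives
$$\sum_{i=1}^h\kappa_i2^{i/2}=O(\sqrt b),\qquad\sum_{i=1}^h\Big(\kappa_i+\frac{m_i}{\kappa_i}\Big)=O(\sqrt b). \tag{4}$$

All buffers of level $i$ use $\kappa=\kappa_i$ and $m=m_i$. To *submit* a touched node $v$ is to send the request $a(v)$ to a buffer of its level, chosen as follows.

- If $c_{\rm opt}$ is known, each level has one buffer. It follows Lemma 8(a) with $K=N$ and $G=c_{\rm opt}$.
- Otherwise, the buffers follow Lemma 8(b). Each level has a *shared* buffer with $K=N$ and bounds $G_t$. It also has a *private* buffer for each block $B$, with $K=1$ and bounds $G_t^B$. Step $t$ is *private* if $\hat c_t\le\Lambda G_t$, and *shared* otherwise. In a private step, $v$ goes to the private buffer of the block containing $v$. In a shared step, it goes to the shared buffer.

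Initially all nodes are *unserved*. Each non-root node has a *host* one level above it, initially its parent. The *guests* of $v$ are the unserved nodes whose host is $v$.

The procedure $\mathrm{Serve}(u)$ takes a touched, unserved node $u$. It returns a slot of size $|u|$ located at $a(u)$ and marks $u$ as served. If $u$ is a root, it returns the slot created when that block was opened. Otherwise, let $v$ be the host of $u$.

1. If $v$ is served, withdraw $v$ from its buffer and take the *spare slot* of $v$.
2. If $v$ is unserved, submit $v$.
   - (a) If $v$ is paired with a held node $w$, let $u'$ be the guest of $w$. *Exchange* the hosts of $u$ and $u'$, and take the spare slot of $w$. The node $v$ remains unserved.
   - (b) If $v$ is stored, call $\mathrm{Serve}(v)$ and split the returned slot. Take one half, and keep the other as the spare slot of $v$.

In all cases, move the slot taken to $a(u)$ and return it.

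In step $t$, the schedule opens a block if required, calls $\mathrm{Serve}$ on the leaf into which $x_t$ is predicted, and assigns $x_t$ to the returned slot.

**Analysis.** We first check that the procedure is well defined.

▷ **Claim 9.** The following statements hold between steps.

- The host of a non-root node is its parent or a touched node.
- An unserved internal node has exactly two guests and is in no buffer.
- A served internal node $v$ is either held in a buffer, with exactly one guest and a spare slot of size $|v|/2$ located at $a(v)$, or is in no buffer and has no guest and no spare slot.
- The slots are exactly the spare slots and the opened blocks whose roots are unserved.

**Proof.** The statements hold initially. Consider a call $\mathrm{Serve}(u)$. If $u$ is a root, its slot exists by the last statement. Otherwise, the parent of $u$ is touched because $u$ is, so the host $v$ is touched.

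In case 1, $v$ loses its only guest and its spare slot, and leaves its buffer. In case 2(a), the same happens to $w$, while the touched node $v$ replaces its guest $u$ by $u'$. In case 2(b), the recursive call involves only hosts above the level of $v$, for which the statements still hold. Afterwards $v$ is served and held, with one remaining guest and a spare slot at $a(v)$. The recursion ends at a root at the latest. ◁

A node may be submitted many times, but it is stored at most once, because storing it causes it to be served. Hence every buffer satisfies the hypothesis of Lemma 8.

▷ **Claim 10.** The movement is at most $h\hat c+2P$, where $P$ is the total cost of the buffers.

**Proof.** Every node is eventually touched. Using the anchors of the complete input, define
$$\Phi=\sum_{u\text{ not a root}}d\big(a(u),a(\mathrm{host}(u))\big).$$
When a non-root node $u$ is served, a slot moves to $a(u)$ from the anchor of its host, taken after the exchange if there is one. That host never changes again. So the movement is at most the final value of $\Phi$.

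Initially, hosts are parents. An internal node $v$ shares its anchor with one child. The distance from $a(v)$ to the other child's anchor is at most the cost of the predicted array inside $v$. Nodes of one level are disjoint, so initially $\Phi\le h\hat c$.

An exchange alters two terms of $\Phi$. By the triangle inequality, each grows by at most $d(a(v),a(w))$, which is the cost of the corresponding pairing. ◁

**Proof of Lemma 7.** The buffers of level $i$ together hold at most $6N\kappa_i$ nodes. By Claim 9, (2), and (4), the weight is at most
$$N\sqrt b+\sum_{i=1}^h6N\kappa_i2^{(i-1)/2}=O(N\sqrt b)=O(r).$$

By Claim 10, it remains to bound $P$. If $c_{\rm opt}$ is known, Lemma 8(a) and (4) give $P=O(\alpha\,c_{\rm opt})$.

Otherwise, let $t$ be the last private step, if there is one. By Lemma 8(b), (3), and (4), the private buffers cost $O(\alpha)\sum_BG_t^B=O(\alpha\hat c_t)$. Since step $t$ is private, $\hat c_t\le\min\{\hat c,4\Lambda c_{\rm opt}\}$.

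Similarly, let $t'$ be the last shared step, if there is one. The shared buffers cost $O(\alpha H_NG_{t'})=O(\alpha\Lambda G_{t'})$. Since step $t'$ is shared, $\Lambda G_{t'}\le\min\{\hat c,4\Lambda c_{\rm opt}\}$. Thus $P=O(\alpha\min\{\hat c,\Lambda c_{\rm opt}\})$. ◀

## 4 Online Sorting and TSP with Predictions

Let $\mathcal S$ be either schedule of Lemma 7. Write $M$ for its movement and $W=O(r)$ for its weight. Our algorithm simulates $\mathcal S$ on an imaginary array and runs a second schedule $\mathcal T$ on the real one.

**Delegation.** We give $\mathcal T$ one more operation. It may *delegate* a slot $I$ that is not contained in a previously delegated interval. This starts a copy of the algorithm of Theorem 6 on the cells of $I$. From then on, whenever $\mathcal T$ assigns a point to a cell of $I$, that copy chooses the point's actual cell within $I$.

Slots inside $I$ are still split, moved, and used, but only as bookkeeping. A point may be assigned to such a slot of size one regardless of the slot's location. Every cell is eventually used exactly once, so the copy receives exactly $|I|$ points. Let $f(I)$ be the step in which it receives the last one. Until then, $I$ is *unfinished*.

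**Algorithm.** The two schedules are *synchronized* if their slots are in a bijection that preserves sizes and locations. They start out synchronized. Consider an epoch of the input stream with scale $G$. In every step we simulate $\mathcal S$ first.

As long as the movement of $\mathcal S$ in this epoch, including the current step, is at most $rG$, the schedule $\mathcal T$ copies every operation through the bijection. A newly opened block corresponds to itself.

Once that movement exceeds $rG$, the current step and all remaining steps of the epoch are *fallback steps*. In a fallback step, $\mathcal T$ opens a block if required and then acts as follows.

1. Choose a smallest slot $I$. Delegate it, unless it lies in a delegated interval.
2. Split $I$, then one of its halves, and so on, until a slot of size one is obtained. Assign the current point to that slot.

If $|I|=2^j$, the step replaces $I$ by one slot of each size $1,2,\dots,2^{j-1}$. A slot is always available, because both schedules have opened the same blocks and used the same number of cells before the step.

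After an epoch with fallback steps, $\mathcal T$ restores synchronization before it processes the first point of the next epoch. The following lemma shows how.

▶ **Lemma 11.** *After the fallback steps of an epoch of scale $G$, the schedule $\mathcal T$ can restore synchronization using splits and movement at most $WG$.*

**Proof.** For $0\le i\le h$, let $F_i(\mathcal S)$ and $F_i(\mathcal T)$ be the numbers of cells in slots of size at least $2^i$. At the end of each step the two values of $F_0$ agree. We claim that $F_i(\mathcal T)\ge F_i(\mathcal S)$ for all $i$ after every fallback step.

Equality holds before the first fallback step. Opening a block adds $b$ to both sides, and no other operation increases $F_i(\mathcal S)$. Suppose $\mathcal T$ chooses a slot of size $2^j$. For $i>j$, this leaves $F_i(\mathcal T)$ unchanged. For $i\le j$, the slots of $\mathcal T$ smaller than $2^i$ have total size $2^i-1$ after the step. Then $F_i(\mathcal T)$ is the largest multiple of $2^i$ not exceeding $F_0$. Since $F_i(\mathcal S)$ is also a multiple of $2^i$ not exceeding $F_0$, the claim follows.

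Now process $i=h,h-1,\dots,1$. When we reach $i$, the schedules have equally many slots of each size above $2^i$. By the claim, $\mathcal T$ has at least as many slots of size $2^i$ as $\mathcal S$. Split the surplus ones, which does not change $F_{i'}(\mathcal T)$ for any $i'<i$. At the end, the counts agree for all sizes above one, and hence also for size one.

Finally, match slots of equal size and move each slot of $\mathcal T$ to the location of its partner. There are at most $W$ slots. All locations are points seen by the end of the epoch, so each move has length at most $G$. ◀

**Analysis.** We first bound the cost of the array in terms of the operations of $\mathcal T$.

▶ **Lemma 12.** *If $\mathcal T$ has movement $M'$, then the cost of the first $Nb$ cells is at most*
$$2M'+\min\{\hat c,Nc_{\rm opt}\}+O\Big(\sum_{I\text{ delegated}}\sqrt{|I|}\;G_{f(I)}\Big).$$

**Proof.** For an interval $J$ and a point $p$, let $\ell(J,p)$ be the length of the closed walk that starts at $p$, visits the final contents of $J$ from left to right, and returns to $p$. The triangle inequality gives
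$$\ell(J,p)\le2d(p,p')+\ell(J,p'),\qquad \ell(J,p)\le\ell(J_1,p)+\ell(J_2,p),$$
where $J_1$ and $J_2$ are the halves of $J$.

Start from $\ell(B,a(B))$ for each block $B$, and apply these inequalities along the moves and splits of $\mathcal T$. Stop when a slot is delegated or used. The moves contribute at most $2M'$. A used slot outside the delegated intervals contributes zero, because it is located at the point it receives. A slot $I$ delegated at location $p$ contributes $\ell(I,p)=O(\sqrt{|I|})\,G_{f(I)}$ by Theorem 6, because $p$ and all points placed in $I$ have appeared by step $f(I)$.

Join the closed walks of the blocks by the path through their anchors in block order. This path is a subsequence of the predicted array and has $N-1$ edges, so its length is at most $\min\{\hat c,Nc_{\rm opt}\}$. Shortcutting the combined walk gives the path in the real array. ◀

A delegated interval may be finished much later, when the scale is far larger. The next lemma limits the cost of such intervals.

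▶ **Lemma 13.** *At any time, the unfinished delegated intervals have distinct sizes. Hence the square roots of their sizes sum to $O(\alpha)$.*

**Proof.** Let $I'$ and $I$ be unfinished, with $I'$ delegated first. When $I$ was delegated, $I'$ had both a used cell and an unused cell. The slot containing that unused cell is a dyadic interval that cannot contain all of $I'$, so it was a proper subset of $I'$. Since $I$ was a smallest slot, $|I|<|I'|$. The sizes are thus distinct powers of two not exceeding $b$, and their square roots sum to $O(\sqrt b)=O(\alpha)$. ◀

**Proof of Theorems 2 and 3.** Consider an epoch $e$ of scale $G_{(e)}$, and let $M_e$ be the movement of $\mathcal S$ during it. Put $\mu_e=\min\{M_e,rG_{(e)}\}$. The copied moves have total length at most $\mu_e$.

Suppose the epoch has fallback steps, so that $\mu_e=rG_{(e)}$. By Lemma 11, restoring synchronization takes movement $O(\mu_e)$. Each interval delegated in this epoch is a slot present before the first fallback step, or a block opened in a fallback step. This is because every slot produced by a fallback split lies in a delegated interval. The square roots of the sizes of these intervals therefore sum to at most $W+N\sqrt b=O(r)$. Those that are also finished in epoch $e$ contribute $O(\mu_e)$ to the sum in Lemma 12.

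Whether or not epoch $e$ has fallback steps, any other delegated interval finished in it was unfinished when it began. By Lemma 13, these intervals contribute $O(\alpha G_{(e)})$.

The scales of all epochs sum to at most $8c_{\rm opt}$, so $\sum_e\mu_e\le\min\{M,8r\,c_{\rm opt}\}$. We now apply Lemma 12 and add the cells outside the blocks. Since $N=O(r)$ and $\alpha\le r$, the total cost is
$$O\big(\min\{M,r\,c_{\rm opt}\}+\min\{\hat c,Nc_{\rm opt}\}+\alpha\,c_{\rm opt}\big)=O\big(\min\{M+\hat c+\alpha\,c_{\rm opt},\ r\,c_{\rm opt}\}\big).$$
The construction of $\mathcal T$ from $\mathcal S$ does not use $c_{\rm opt}$. Substituting the two bounds on $M$ from Lemma 7, and noting that $c_{\rm opt}\le\min\{\hat c,\Lambda c_{\rm opt}\}$, proves both theorems. ◀

## 5 Closing Remarks

For algorithms on the optimal consistency–robustness tradeoff, we have determined the best dependence on the predicted cost within a factor $O(\log(2n/r))$. The bounds are tight up to constants in the ranges given in Section 1.1.

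The remaining logarithm enters in Claim 10, where each level of the dyadic trees is charged the whole predicted cost. We do not know whether it is necessary. Can an $O(r)$-robust algorithm that knows $c_{\rm opt}$ achieve cost $O(\hat c+(n/r)\,c_{\rm opt})$, at least on the line? Our exchanges also rely on the predictions forming a permutation. It would be interesting to obtain similar bounds when predicted cells may collide, a setting proposed in [5, 9].
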